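# Exact Quantized Average Consensus with Transmission Stopping Takes Θ(m) Unicasts per Hibernating Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rikos, Hadjicostis and Johansson gave an algorithm by which the anonymous nodes of an unknown strongly connected digraph compute their exact average and then stop transmitting. Their nodes hibernate between receptions and use both broadcasts and unicasts. They remark that stopping seems difficult with unicasts alone. We settle this case for static synchronous digraphs with $n$ nodes and $m$ edges, where a node wakes only on reception and then sends at most one packet. The optimal worst-case cost of a deterministic algorithm is $\Theta(m)$ transmissions per node and $\Theta(nm)$ time steps. Our algorithm needs no identifiers or global parameters, and its packets and memory have logarithmic size. The lower bound on transmissions holds even with identifiers, randomization, unbounded packets and up to $n/192$ broadcasts in total. We also show that the polynomial bounds stated for the original algorithm do not hold. It needs exponential time on some digraphs, whichever local rule selects the out-neighbor that receives a mass.

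## 1 INTRODUCTION

A battery-powered node should send few packets, sleep when nothing happens, and fall silent once its task is complete. For average consensus, these aims are hard to combine when links are one-way and nodes know neither their identities nor the size of the network.

In [2], integer masses are passed by unicast and summed when they meet. The deterministic unicast algorithm there reaches the exact average but keeps transmitting. Transmission stopping is obtained in [1, 2] by adding broadcasts, and [3] adds privacy. We call the algorithm of [1] the *leading mass algorithm*. For it, [1] states bounds of $n^2+(n-1)m^2$ time steps and $n+(n-1)m$ transmissions per node, and derives energy requirements from them. Remark 1 of [1] explains the use of two primitives. Broadcasts alone do not suffice without further assumptions [4], and stopping with unicasts alone is left as an apparent difficulty.

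Other work on anonymous networks uses resources that are not available here. History trees give the average on digraphs in $2n-2$ steps, with every node sending polynomially long messages to all out-neighbors at every step [5]. Termination in that setting is studied in [6]. The quantized algorithm of [7] stops at an approximation and needs the diameter.

The closest techniques come from traversal and election. Gafni and Afek [8] traverse a digraph with one token in $O(nm)$ messages, which is optimal for traversal. They elect a leader at the same message cost when nodes have identifiers. Korach, Kutten and Moran [9] turn traversal into election through levels and chasing tokens, again with identifiers and with a logarithmic overhead. Rendezvous of two agents in unlabeled digraphs is treated in [10].

### 1.1 Main Contributions

- We show that the leading mass algorithm needs $2^{\Omega(n)}$ steps and transmissions on some digraphs, under every local forwarding rule, deterministic or random (Theorem 1). Hence the bounds in Theorems 1–3 of [1] fail.
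- We show that every hibernating algorithm with at most $n/192$ broadcasts needs $\Omega(nm)$ transmissions in the worst case. Deterministic algorithms without broadcasts also need $\Omega(nm)$ steps (Theorem 2).
- We give a deterministic hibernating algorithm without broadcasts that computes the exact average, stops, and meets both lower bounds (Theorems 3 and 4).

The algorithm builds on the depth-first traversal of [8] and the chasing idea of [9]. The new difficulty is that a token cannot recognize its own traces. It has no identifier, and it is too short to carry its history. We show that tokens may take over one another's searches without harm, provided that each measurement is sent around a second time and each search is replayed once.

### 1.2 Paper Organization

Sections 2 and 3 give the model and the problem. Section 4 proves the lower bounds. Section 5 presents the algorithm and its convergence analysis, and Section 6 bounds its use of resources. Section 7 concludes.

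## 2 NOTATION AND BACKGROUND

### 2.1 Graph-Theoretic Notions

The network is a static strongly connected digraph $(\mathcal V,\mathcal E)$ without loops or parallel edges. It has $n\ge2$ nodes and $m\ge n$ edges. The outgoing edges of node $v$ are numbered arbitrarily from $1$ to its out-degree $\mathcal D_v^+$, and these numbers are called *ports*. A node does not know where its ports lead.

### 2.2 Node Operation

A packet sent at step $k$ arrives at step $k+1$, and a node sees the multiset of arriving packets. A *unicast* uses one port and a *broadcast* uses all ports. Each counts as one transmission.

An algorithm is *hibernating* if a node is awake only at step $0$ and at steps in which it receives a packet. An awake node performs at most one unicast and at most one broadcast. This is how nodes operate in [1]. Without hibernation, the question about unicasts would be uninteresting, since a node could imitate a broadcast by using its ports in consecutive steps.

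## 3 PROBLEM FORMULATION

Node $v$ knows only $\mathcal D_v^+$ and its input $y_v\in\mathbb Z$. It maintains integer state variables $y_v^s,z_v^s$, whose ratio estimates $q=\frac1n\sum_v y_v$. We require that all transmissions cease after finitely many steps, and that then

$$y^s_v=\frac1\alpha\sum_{u\in\mathcal V}y_u,\qquad z_v^s=\frac n\alpha\qquad\text{for all }v\in\mathcal V, \tag{1}$$

for some positive integer $\alpha$. We write $A=\lceil\log_2 n\rceil+\lceil\log_2(1+\sum_v|y_v|)\rceil$.

## 4 LOWER BOUNDS ON TRANSMISSIONS AND TIME

### 4.1 The Leading Mass Algorithm

In [1], each node holds a mass $(z,y)$ and a state. Both are initially $(1,y_v)$, and the state is broadcast at step $0$. An awake node adds the received masses to its own. It raises its state to the lexicographic maximum of that state, the received states and its mass, and broadcasts the state if it changed. If its mass is nonzero and smaller than its state, it sends the whole mass through one port.

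Ports are selected in round-robin order in [1], where random selection is suggested as an extension. We allow any *forwarding rule*, meaning that the choice may depend on the node's identifier, on $n$, on the time, on random bits, and on everything the node has received.

**Theorem 1.** *For every forwarding rule and every $L\ge2$, there is a strongly connected digraph with $n=4L+1$, $m=7L+1$ and binary inputs on which the following holds with probability at least $1/2$. Some node of the leading mass algorithm transmits in at least $N=\lfloor2^{L-1}/(L+1)\rfloor$ different steps before all estimates equal $q$.*

**Proof.** Take a hub $\rho$ joined in both directions to $2L$ leaves. Add nodes $v_i,w_i$ for $1\le i\le L$, with edges

$$\rho\to v_1,\qquad v_i\to v_{i+1},\qquad v_i\to w_i,\qquad w_i\to w_{i+1},$$

where $v_{L+1}=\rho$ and $w_{L+1}=v_1$. Leaves have input $0$ and all other nodes have input $1$. Let the port $\xi_i\in\{1,2\}$ of the edge $v_i\to v_{i+1}$ be uniformly random, independently for each $i$.

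The leaves send their masses at step $1$. At step $2$ the hub has mass $(2L+1,1)$, which it never releases because $2L+1>n/2$. Its new state reaches $v_i$ at step $i+2$ and $w_i$ at step $i+3$. Each of these nodes keeps its mass until that step, and from then on forwards every mass at once.

In this first pass, a mass $(F,F)$ with $0\le F\le L$ reaches the hub. The rest arrives at $v_1$ as a single mass $(2L-F,2L-F)$ at step $L+4$. This mass returns to $v_1$ every $L+1$ steps until, within one pass, it takes all the ports $\xi_1,\dots,\xi_L$. Until then the hub's estimate is $1-2L/(2L+1+F)\ne q$, and everything that $v_1$ receives is determined by $F$.

For each fixed $f\in\{0,\dots,L\}$, consider an auxiliary process on $v_1,\dots,v_L$ alone. In it, $v_1$ is fed the receptions corresponding to $F=f$, with the mass returning forever. The choices of $v_i$ in this process depend only on the random bits and on $\xi_1,\dots,\xi_{i-1}$. Hence any given pass succeeds with probability $2^{-L}$.

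The real execution agrees with one of these $L+1$ processes until the circulating mass escapes. It therefore escapes within $N$ passes with probability at most $(L+1)N2^{-L}\le1/2$. Some fixed choice of $\xi$ satisfies the same bound. □

**Remark 1.** The proof of Theorem 1 in [1] uses the claim that a mass forwarded in round-robin order visits every node within $m^2$ steps. This claim fails on general digraphs. The slowness of a single such walk on digraphs with reset edges is known [11]. Theorem 1 shows that merging, state broadcasts and adaptive port selection do not overcome it.

### 4.2 Arbitrary Hibernating Algorithms

The next proof combines a long path feeding a dense layer, as in the traversal lower bound of [8], with an edge-crossing argument in the style of [12]. The parameters range from $m=\Theta(n)$ to $m=\Theta(n^2)$.

**Theorem 2.** *Let $h\ge\Delta\ge128$ be integers, $n=6h$ and $m=2h(\Delta+5)-4$. Consider a hibernating algorithm for strongly connected digraphs with $n$ nodes, $m$ edges and binary inputs. Nodes may know $n$, $m$ and their own distinct identifiers, may read the time when awake, and may use unbounded packets and memory.*

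*(a) Suppose the algorithm, which may be randomized, makes at most $n/192$ broadcasts in total. Suppose that on every instance, with probability at least $3/4$, all estimates eventually stay at distance less than $1/4$ from $q$. Then on some instance it makes at least $nm/200$ transmissions with probability at least $1/8$.*

*(b) If the algorithm is deterministic and makes no broadcasts, then on some instance some estimate is at distance at least $1/4$ from $q$ at step $\lfloor nm/100\rfloor$.*

**Proof.** Let $H$ have nodes $x_i,u_i,w_i$ for $1\le i\le h$, and the following edges:

- the path $x_1\to\dots\to x_h\to u_1\to\dots\to u_h$;
- the $h\Delta$ *fan edges* $u_i\to w_{i+j}$ for $0\le j<\Delta$, with indices modulo $h$;
- an edge to $x_1$ from every other node.

Take two copies $H_0,H_1$ with fixed identifiers, and give all nodes of $H_i$ the input $\theta_i$. For a fan edge $e$, form $G_e$ by exchanging the endpoints of its two copies. Since $H-e$ is strongly connected, so is $G_e$. It has $n$ nodes and $m$ edges, with $nm\le12.5\,h^2\Delta$, and its average is $(\theta_0+\theta_1)/2$. The execution on $G_e$ agrees with the *separate* execution on the two copies, up to and including the first step in which a copy of $e$ is used.

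Consider one copy in the separate execution, up to any given step. Let $t_i$ be the number of steps in which $x_i$ transmits, and $\beta$ the number of broadcasts. Let $\Phi$ be the number of uses of fan edges, counting each edge at most once per step.

Node $u_i$ is awake at most once more than its only incoming edge is used. Each time, it uses at most one path or fan edge, or at most $\Delta+1$ if it broadcasts. Summing over $i$ gives $\Phi\le t_h+h+\Delta\beta$. Also $t_{i+1}\le t_i+1$. Thus

$$\Phi\le t_i+2h+\Delta\beta\qquad\text{for every }i. \tag{2}$$

(a) Choose $\theta_0,\theta_1,e$ uniformly and independently. In the separate execution, the estimates in $H_0$ do not depend on $\theta_1$, so they meet the accuracy requirement with probability at most $1/2$. Hence a copy of $e$ is used with probability at least $1/4$.

Order the fan edges by their first use in either copy in the separate execution, breaking ties in a fixed way. This order is independent of $e$. So with probability at least $1/4-1/8$, the edge $e$ is used and has rank greater than $h\Delta/8$. In that event, apply (2) to both copies at the step of its first use. For every $i$, the two copies of $x_i$ have together transmitted at least

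$$h\Delta/8-4h-h\Delta/32\ge h\Delta/16$$

times. The total is at least $h^2\Delta/16\ge nm/200$. Averaging gives a fixed instance.

(b) For each copy and input value, number the ports so that every packet sent at step $0$ by a node other than $x_1$ goes to $x_1$. At most two nodes of the copy are then awake at step $1$, and without broadcasts this number cannot grow.

By step $T=\lfloor nm/100\rfloor\le h^2\Delta/8$, some $i$ therefore has $t_i\le1+2T/h$. By (2), $\Phi<h\Delta/3$. So some fan edge $e$ is unused through step $T$ in all three of the following executions: $H_0$ with input $0$, $H_1$ with input $0$, and $H_1$ with input $1$. On $G_e$, the nodes of $H_0$ then have the same estimates at step $T$ whether $q=0$ or $q=1/2$. □

## 5 UNICAST ALGORITHM WITH TRANSMISSION STOPPING

### 5.1 Description of the Algorithm

Every node and every packet has a *level* $\ell\ge0$. Set $B_\ell=\lceil(3/2)^\ell\rceil$. A packet is either a *chaser*, which carries only its level, or an *explorer*, which also carries a *key*

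$$(\varphi,r,j;\ \mathrm{op},d,z,y,a,g,\lambda,t).$$

Keys are compared lexicographically. Their fields are:

- the *lap* $(\varphi,r,j)$, consisting of a phase $\varphi\in\{1,2\}$, a round $r$ and a stage $j\in\{1,2,3\}$;
- an operation $\mathrm{op}$, either *probe* or *retreat*, and the depth $d$ at which the round began;
- a tally $(z,y)$, and two numbers $a,g$ that are zero in phase 1;
- an *outcome* $(\lambda,t)$, which is zero in stage 1.

During stage 1, an explorer measures its outcome in registers outside the key. The number $\lambda$ is the depth of the first open node it reaches in that lap. The bit $t$ is $1$ exactly when the first node it reaches has birth round $r$.

A node stores a depth $\delta$, a birth round $c$, a port counter $p$, a number $\mathrm{low}$ and a port $\mathrm{exit}$. It may be *open* or *closed*, it may be *frozen*, and it may hold a *parked* packet, which is never sent again.

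The *mark* of a node is the key of the last explorer it sent, and its *pointer* is the port used. To *launch stage $j$* is to set the stage to $j$ and send the explorer along the pointer. A node remembers whether it launched the lap of its mark, and how many explorers it sent in that lap. When its level rises, it erases everything except its input and state variables.

---

**Algorithm 1** (node $v$)

**Initialization:** Set the level to $0$ and $(z_v^s,y_v^s)=(1,y_v)$. Call Start.

**Start:** Become an open *root* with $\delta=c=p=\mathrm{low}=0$. Create an explorer of the node's level with $\varphi=1$, $r=a=g=0$ and $(z,y)=(1,y_v)$. Call Next.

**Promote:** Discard all packets held, raise the level by one, and call Start.

**Iteration:** If a received packet has a higher level than $v$, adopt the highest such level. Discard all packets below the level of $v$. If a received packet remains, apply the first rule that fits.

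- **R1.** If $v$ holds at least two packets, counting a parked one, Promote.
- **R2.** If the packet is a chaser, and $v$ has a pointer and is not frozen, then freeze and forward it along the pointer. Discard any other chaser.
- **R3.** If $v$ is frozen, park the explorer.
- **R4.** If the key is smaller than the mark, freeze, turn the explorer into a chaser, and send it along the pointer.
- **R5.** Otherwise, run Algorithm 1.A.

---

**Algorithm 1.A** (an explorer at $v$; apply the first rule that fits)

- **E1.** *$v$ has no mark.* If $\varphi=j=1$, then $v$ is *discovered*: it opens, sets $\delta=\mathrm{low}=d+1$, $c=r$ and $p=0$, adds $(1,y_v)$ to the tally, and calls Next. Otherwise park.
- **E2.** *$j=1$ and $v$ launched this lap.* Write the measured outcome into the key and launch stage 2.
- **E3.** *$j=2$ and $v$ launched this lap.* For a retreat, close $v$ and launch stage 3. For a probe with $\varphi=2$ and $t=1$, launch stage 3. Otherwise call Record and Next.
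- **E4.** *$j=3$ in a probe.* Open $v$, set $p=0$ and $(z_v^s,y_v^s)=(z,y)$, and call Next.
- **E5.** *$j=3$ in a retreat, $v$ is open, and $\delta=d-1$.* Call Record and Next.
- **E6.** If $v$ has already sent two explorers in this lap, park. Otherwise relay the explorer along the pointer.

**Record:** If $\varphi=1$ and $\lambda<\mathrm{low}$, set $\mathrm{low}=\lambda$ and set $\mathrm{exit}$ to the pointer.

**Next:**

1. If $p=\mathcal D_v^+$ and $\mathrm{low}=\delta$, the phase ends. If $\varphi=2$, park and return. If $\varphi=1$, set $\varphi=2$, $a=r=c$, $g=\delta$, $p=0$ and $(z_v^s,y_v^s)=(z,y)$.
2. Increase $r$ by one. If $r>B_\ell$, then Promote if $\varphi=1$, park if $\varphi=2$, and return.
3. If $p<\mathcal D_v^+$, increase $p$, set the pointer to $p$, and choose *probe*. Otherwise set the pointer to $\mathrm{exit}$ and choose *retreat*. Set $d=\delta$ and $\lambda=t=0$, and launch stage 1.

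---

The algorithm is hibernating and makes no broadcasts. Keys never decrease along the path of an explorer, and a launch strictly increases the lap. By R4, the marks of a node never decrease within a level.

To see the idea, consider a single explorer. In phase 1 it performs a depth-first search whose stack consists of the open nodes. After probing an edge to a known node, it follows pointers back to the top of the stack, and $\lambda$ tells it how far down the stack that edge leads. A retreat uses the best such edge to reach the previous node of the stack. Phase 2 repeats the search and distributes the tally.

With several explorers, the one that returns may come from another search. Stage 2 compares its outcome with that of the search it has joined. Either the two agree, or a chaser appears and eventually causes a promotion.

**Example 1.** Take two nodes joined in both directions. If their inputs are equal, the two explorers swap places four times and park, and (1) holds with $\alpha=2$. If the inputs are $0$ and $1$, the node with input $1$ freezes at step $1$ and sends a chaser. The other explorer parks there at step $2$. The chaser returns at step $3$ and causes a promotion. From then on there is a single explorer, and $\alpha=1$.

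### 5.2 Deterministic Convergence Analysis

**Lemma 1.** *There is a highest level $\ell^*$ reached in the execution, and $(3/2)^{\ell^*}\le12m$.*

**Proof.** Let $N_\ell$ be the number of explorers created at level $\ell$. Packets are never duplicated, and each promotion by R1 consumes at least two. So R1 causes at most $N_\ell/2$ promotions from level $\ell$.

An explorer promoted in Next has completed $B_\ell$ rounds of phase 1. Each of these rounds increased a port counter or closed a node. Once a node has sent or parked a phase 2 explorer, it never runs Algorithm 1.A for a phase 1 explorer of that level. Thus, for phase 1, counters are never reset and nodes are never reopened. Only open nodes launch rounds, so a node closes at most once in phase 1.

At most $m+n\le2m$ rounds of phase 1 are therefore completed at level $\ell$, and

$$N_{\ell+1}\le N_\ell/2+2m(2/3)^\ell .$$

Since $N_0=n\le m$, induction gives $N_\ell\le12m(2/3)^\ell$. □

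From now on we consider only packets and variables of level $\ell^*$. Lower-level packets cannot affect a node that has reached this level.

**Lemma 2.** *None of R1–R4 is applied at level $\ell^*$. At each node, explorers arrive in nondecreasing order of laps, and a root is created before any explorer reaches it.*

**Proof.** R1 would create a higher level, so it is not applied. Suppose that some node freezes. The mark and pointer of a frozen node never change. For a frozen node $v$, let $\mu(v)$ be the pair consisting of its mark and the step at which it sent its last explorer, ordered lexicographically.

Let $w$ be the endpoint of the pointer of $v$. Node $w$ receives that last explorer, and later the chaser sent by $v$. The explorer is not parked at $w$, since the chaser would then trigger R1. Two cases remain.

- The explorer triggers R4. Then $w$ is frozen and has a larger mark than $v$.
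- The explorer leaves $w$ with a key at least as large, one step after leaving $v$. Then $w$ freezes no later than the arrival of the chaser.

In both cases $w$ is frozen and $\mu(w)>\mu(v)$. This is impossible for a frozen $v$ that maximizes $\mu$. So no node freezes, no chaser is created, and R2–R4 are never applied.

An arriving explorer is either parked, after which nothing arrives, or leaves a mark at least as large as its key. Since R4 is never applied, later arrivals have no smaller lap. Finally, a root is created at the moment its node first reaches level $\ell^*$. □

By Lemma 2, when an explorer reaches a node, that node has already handled all its arrivals from earlier laps. We may therefore analyze level $\ell^*$ lap by lap, even though different explorers may perform the same lap at different times.

*Setup:* Associate one *search* with each root. Call the configuration before a round *regular* if the following hold.

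- **(C1)** The open nodes form disjoint *stacks* $x_0,\dots,x_d$, one for each search. Here $x_0$ is the root, $\delta(x_i)=i$, and the pointer of $x_i$ leads to $x_{i+1}$ for $i<d$. Each *head* $x_d$ has launched stage 1 of this round or of a later round, or has parked its explorer. There are no other explorers, and the marks of all other nodes belong to earlier rounds.
- **(C2)** From every closed node, following pointers leads to an open node.

The initial configuration is regular. For a marked node $u$, consider the first open node reached by following pointers from $u$, possibly $u$ itself. Let $\eta(u)$ be its depth and $\sigma(u)$ its search.

A search $s$ is *live* if its head has launched the present round. Its *key* is then the key launched, and its *target* $u_s$ is the endpoint of the head's pointer. Let $O$ be the set of live searches whose targets are marked. For $s\in O$, set $\pi(s)=\sigma(u_s)$. The *route* of $s$ is the pointer path from $u_s$ to the head of $\pi(s)$. The *outcome* of $s$ is the one measured on this route, so that $\lambda=\eta(u_s)$. For $s\notin O$, set $\pi(s)=s$.

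**Lemma 3.** *Suppose the configuration before a round is regular and, if the round is in phase 2, all targets are marked. Then:*

1. *the unmarked targets are distinct, and each is discovered;*
2. *the routes are node-disjoint, and $\pi$ permutes $O$;*
3. *searches on the same cycle of $\pi$ have equal keys and equal outcomes.*

*In particular, the head of each $s\in O$ executes E3 with the operation, tally and outcome of $s$.*

**Proof.** The first explorer to reach an unmarked target, or the head of a live search, leaves a mark from a later lap or is parked. By Lemma 2, no second explorer reaches that node in stage 1. For the same reason, none reaches the head of a search that is not live. This proves the first claim.

The explorer of $s\in O$ is relayed along its route by E6. The routes ending at a given head form a tree, and every other node of that tree relays the first two explorers it receives. If two routes met, at least two explorers would thus reach the same head. Hence the routes are disjoint, $\pi$ is injective on $O$, and $\pi(s)$ is live.

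Suppose that $s\in O$ and $\pi(s)\notin O$. By E2, the head of $\pi(s)$ sends a stage 2 explorer to its newly discovered target. That target has a mark from a later round or holds a parked explorer, contrary to Lemma 2. So $\pi$ permutes $O$.

Since R4 is never applied, the key of $s$ is at least that of $\pi(s)$. Keys are therefore equal around each cycle. In stage 2, the head of $\pi(s)$ sends the outcome of $s$ along the route of $\pi(s)$. It reaches the head of $\pi^2(s)$, whose mark contains the outcome of $\pi(s)$. The same argument shows that outcomes are equal around each cycle. □

Write $\pi_r$ for the permutation in round $r$ of phase 1.

**Lemma 4.** *The configuration is regular after every round of phase 1. Each live search pushes an unmarked target, records the outcome of a probe to a marked target, or pops its head in a retreat. For each node $u$ marked before round $r$, the value $\eta(u)$ does not increase in that round, and $\sigma(u)$ stays fixed or becomes $\pi_r(\sigma(u))$. It stays fixed if $u$ is a target.*

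**Proof.** We use induction, with one additional invariant.

- **(C3)** If $v$ is open and $\mathrm{low}(v)<\delta(v)$, then $\mathrm{exit}(v)$ leads to a marked node $u$ with $\eta(u)\le\mathrm{low}(v)$.

Probes behave as claimed by Lemma 3, and they change neither $\eta$ nor $\sigma$ on previously marked nodes.

Let $s$ retreat from depth $d$. By (C3), $s\in O$ and $\lambda=\eta(u_s)<d$. The search $\pi_r(s)$ also retreats from depth $d$, with the same outcome. The route of $s$ therefore passes through the node at depth $d-1$ in the stack of $\pi_r(s)$, where stage 3 ends by E5. Since $\pi_r$ permutes the retreating searches, each of them closes its head, and its new head records its outcome.

If the first open node of $u$ was the head just closed by $s$, then $\sigma(u)$ becomes $\pi_r(s)$ and $\eta(u)$ drops from $d$ to $\lambda$. Otherwise neither value changes. This preserves (C2). A target cannot be of the first kind, since the search aiming at it would then retreat from depth $d$ with outcome $d$.

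Finally, Record stores a port leading either to a probed target or to a head just closed. In both cases the endpoint has $\eta=\lambda$, so (C3) is preserved. □

There is no promotion from level $\ell^*$, so every search $s$ ends phase 1, at some head $f_s$. Define its *label* as $\Lambda(s)=(z,y,a,g)$. Here $z$ and $y$ are the number and the input sum of its root and the nodes it discovered, while $a=c(f_s)$ and $g=\delta(f_s)$. The label is part of all its phase 2 keys.

Let $T_s$ consist of $f_s$ and the nodes that $s$ discovered after round $a$. We do not yet know that $f_s$ is the root. The depth-first order gives two facts.

- **(F1)** The phase 1 rounds of $s$ after round $a$ are the probes of all outgoing edges of nodes in $T_s$, and the retreats from the nodes of $T_s\setminus\{f_s\}$.
- **(F2)** In each of these rounds, a marked target has $\eta(u_s)\ge g$.

For (F2), note that by (C3) a retreat passes down a value no larger than the $\mathrm{low}$ of the popped head. An outcome below $g$ would thus give $\mathrm{low}(f_s)<g$, and the phase could not end at $f_s$.

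Let $\sigma^*$ denote $\sigma$ at the end of phase 1, and set $\Lambda^*(u)=\Lambda(\sigma^*(u))$.

**Lemma 5.** *In phase 2, each search $s$ repeats its rounds listed in (F1), with the same round numbers, and then parks. Every node of $T_s$ adopts the tally of $s$ as its state. Every out-neighbor $u$ of a node of $T_s$ satisfies $\Lambda^*(u)=\Lambda(s)$.*

**Proof.** We show by induction on rounds that the configuration is regular, that the searches have so far repeated their phase 1 operations, and that $\Lambda^*=\Lambda(s)$ on the stack of each $s$. All three statements hold at the start.

The values of $\mathrm{low}$ and $\mathrm{exit}$ no longer change. So Next selects the same operation and target as in phase 1, the target is marked, and Lemma 3 applies. Moreover, every currently closed node was closed at the end of phase 1 and had the same pointer then.

A probe in round $r$ has $t=1$ exactly when $s$ discovered its target in round $r$ of phase 1. In that case the target is currently closed, and E4 pushes it and sets its state.

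Suppose that a retreat from depth $d$ had $\lambda=d$. The same would then hold around its cycle of $\pi$. The routes of this cycle would consist of closed nodes and retreating heads, all pointing along their exit ports. They would form a pointer cycle among nodes that were closed at the end of phase 1, contrary to (C2). Hence $\lambda<d$, and the retreat proceeds as in Lemma 4.

Stage 3 uses only initial parts of the disjoint routes, so pushes and retreats do not interfere. Regularity is preserved.

The function $\Lambda^*$ is constant along the pointer of a closed node, and the first open node on the route of $s$ belongs to $\pi(s)$. Therefore

$$\Lambda^*(u_s)=\Lambda(\pi(s))=\Lambda(s),$$

where the last equality holds because the keys agree. This preserves the stack invariant at a push. By (F1), it also gives the last claim of the lemma. □

**Theorem 3.** *On every static strongly connected digraph and for all integer inputs, Algorithm 1 reaches (1), and the state variables do not change afterwards.*

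**Proof.** Fix a label $(z,y,a,g)$ that occurs. Let $S$ be the set of searches with this label, and let $W=\bigcup_{s\in S}T_s$. All rounds below belong to phase 1.

*First, $\pi_r(S)=S$ for every $r>a$.* We use downward induction on $r$. Searches outside $O$ are fixed by $\pi_r$, so let $s\in S\cap O$. By (F1) and Lemma 5, $\sigma^*(u_s)\in S$. By Lemma 4, $\sigma(u_s)$ equals $\pi_r(s)$ at the end of round $r$, and it changes later only through permutations $\pi_{r'}$ with $r'>r$. These preserve $S$ and its complement. Hence $\pi_r(s)\in S$.

*Second, at the end of each round $r\ge a$, every marked node $u$ with $\sigma(u)\in S$ and $\eta(u)\ge g$ lies in $W$.* Round $0$ here means the initial configuration.

For $r=a$, the first open node of such a $u$ is some $f_s$ with $s\in S$. No closed node points to $f_s$. Indeed, if $a=0$ there are no closed nodes. If $a>0$, then by (C3) closed nodes point to nodes marked before round $a$. So $u=f_s$.

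For $r>a$, nodes newly discovered by searches in $S$ lie in $W$. An older node that meets both conditions after the round also met them before it, by Lemma 4 and the first claim.

Now take an edge from a node of $W$. Some $s\in S$ probes it in a round $r>a$. If its endpoint $u$ is unmarked, it joins $T_s$. Otherwise $\sigma(u)=\pi_r(s)\in S$, and $\eta(u)\ge g$ by (F2), so again $u\in W$. Thus no edge leaves $W$, and strong connectivity gives $W=\mathcal V$.

Roots are never discovered, so a root lies in $T_s$ only if it is $f_s$. Hence every search belongs to $S$ and ends at its root. The sets $T_s$ partition $\mathcal V$, and each has $z$ nodes and input sum $y$. By Lemma 5, every node adopts $(z,y)$ and keeps it. This is (1) with $\alpha=|S|$. □

## 6 TRANSMISSION, MEMORY AND ENERGY REQUIREMENTS

**Theorem 4.** *Under the assumptions of Theorem 3, each node transmits at most $936m$ packets and receives at most $936m+n$. All transmissions cease within $936nm$ steps. Packets and node memories have $O(A)$ bits.*

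**Proof.** Level $\ell$ has at most $6B_\ell$ laps. A launch is always the first transmission of its node in that lap, so by E6 a node sends at most two explorers per lap. It also sends at most one chaser per level. By Lemma 1, its number of transmissions is at most

$$\sum_{\ell\le\ell^*}13B_\ell\le26\sum_{\ell\le\ell^*}(3/2)^\ell\le78\,(3/2)^{\ell^*}\le936m.$$

After a step without transmissions, no node wakes again. This gives the time bound.

After step $0$, no node sends more packets than it receives, and the excesses of all nodes sum to the $n$ initial packets. This gives the bound on receptions.

Levels and rounds are $O(m)$. A node is discovered at most once per level, so depths and $z$ are at most $n$, and $|y|\le\sum_v|y_v|$. A node stores a constant number of such fields and ports. It can scan simultaneous arrivals while keeping only one packet of the highest level and one bit recording whether there was a second. □

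In the energy model of [1], with fixed link distances, energy is charged per bit sent, received or processed. Theorem 4 then gives $O(mA)$ energy per node, compared with the bound of order at least $nmA$ stated there. The memory bound also loses the in-degree factor that appears in [1]. We have not optimized the constants.

## 7 CONCLUSIONS

Broadcasts are not needed for exact quantized average consensus with transmission stopping. For deterministic hibernating nodes that only unicast, the optimal worst-case cost is $\Theta(m)$ transmissions per node and $\Theta(nm)$ steps. Identifiers, knowledge of the network size and long packets improve these costs by at most a constant factor. By contrast, no change to the forwarding rule makes the leading mass algorithm polynomial.

Theorem 2 does not cover nodes that wake themselves by timers or that broadcast freely. It also counts packets, so a factor $A$ remains between our lower and upper bounds on energy measured in bits.

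## References

[1] A. I. Rikos, C. N. Hadjicostis and K. H. Johansson. Finite time exact quantized average consensus with limited resources and transmission stopping for energy-aware networks. arXiv:2110.00359.

[2] A. I. Rikos and C. N. Hadjicostis. Event-triggered quantized average consensus via mass summation. arXiv:2003.14183.

[3] A. I. Rikos, C. N. Hadjicostis and K. H. Johansson. Finite time privacy preserving quantized average consensus with transmission stopping. arXiv:2207.08244.

[4] J. M. Hendrickx and J. N. Tsitsiklis. Fundamental limitations for anonymous distributed systems with broadcast communications. *Allerton Conference*, 2015.

[5] G. Viglietta. History trees and their applications. arXiv:2404.02673.

[6] G. A. Di Luna and G. Viglietta. Computation in anonymous directed dynamic networks: exact worst-case termination time and network-wise intractability. arXiv:2611.01761.

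[7] Average consensus with dynamic quantization framing and finite-time termination over limited-bandwidth directed networks. arXiv:2512.24700.

[8] E. Gafni and Y. Afek. Election and traversal in unidirectional networks. *PODC*, 1984. See also Y. Afek and E. Gafni, Distributed algorithms for unidirectional networks, *SIAM Journal on Computing* 23(6), 1994.

[9] E. Korach, S. Kutten and S. Moran. A modular technique for the design of efficient distributed leader finding algorithms. *ACM Transactions on Programming Languages and Systems* 12(1), 1990.

[10] J. Chalopin, S. Das and P. Widmayer. Rendezvous of mobile agents in directed graphs. *DISC*, 2010.

[11] S. Koenig and R. G. Simmons. Easy and hard testbeds for real-time search algorithms. *AAAI*, 1996.

[12] B. Awerbuch, O. Goldreich, D. Peleg and R. Vainish. A trade-off between information and communication in broadcast protocols. *Journal of the ACM* 37(2), 1990.
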